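# Fixed-Budget Cascading Bandits with Many Items: The Leading Constant of the Minimax Error Exponent

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Notations
2. Motivation
3. Problem Statement
4. Related Work
5. Audit-and-Verify Algorithm
6. Bounding the Number of Arm Pulls
7. Inter-dependence
8. Analysis for the Audit-and-Verify Algorithm
9. Tightness of the Upper Bound
10. Comparison with Earlier Bounds
11. Future Directions

## 1 Notations

- $L,K,T$: numbers of items, list positions and arm pulls, with $1\le K<L$
- $w_i$: click probability of item $i$. For the analysis only, $w_1\ge\dots\ge w_L$
- good items: $1,\dots,K$. The remaining items are bad
- $p,q$: levels with $w_K\ge p>q\ge w_{K+1}$ and $0<q<p<1$
- $\mathcal C(p,q)$: all instances, in any labelling, that satisfy these inequalities
- $\Delta=p-q$ and $R=p/\Delta^2$
- $\mu=L(p+1/K)$ and $\mu_N=\sum_i(w_i+1/K)$
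- $d(a,b)$: relative entropy of Bernoulli$(a)$ with respect to Bernoulli$(b)$
- $c(y)=1/\sum_{k=0}^{K-1}(1-y)^k$: pulls per observation when all listed items have click probability $y$
- $\sigma(x)=\sqrt{x(x+1/K)}$ and $\phi(x)=2\operatorname{arsinh}\sqrt{Kx}$, so that $\phi'=1/\sigma$
- $|n|=\sum_i n_i$ and $n\cdot x=\sum_i n_ix_i$
- $F$: the event that the reported set is not the set of good items
- $O(\cdot)$ hides absolute constants unless stated otherwise

## 2 Motivation

A platform has $T$ user visits in which to find its $K$ most attractive items. A click ends a visit and hides the rest of the list, so the cost of an observation depends on what is displayed and in which order. Kalra and Patel [1] gave upper bounds on the failure probability for this problem. They left open a lower bound and a rigorous treatment of the random sample sizes.

We determine the best worst-case error exponent, including its leading constant, when there are many items. It is the reciprocal of

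$$H^*=\max\left\{\frac{(L-K)\,c(q)}{d(q,p)},\ \frac{K\,c(p)}{d(p,q)}\right\}.$$

- **Lower bound.** For all $L,K,T$, every algorithm fails with probability at least $\frac14e^{-T/H^*}$ on some instance of $\mathcal C(p,q)$, even if it knows $p$ and $q$.
- **Upper bound.** Suppose $q/p$ and $1-p$ are bounded away from zero, and $\mu$ is large in terms of an accuracy parameter $\varepsilon$. An algorithm that knows only $L,K,T,\varepsilon$ attains exponent $(1-O(\varepsilon))/H^*$ on all of $\mathcal C(p,q)$. The implied constant depends on those two bounds. There is no restriction on $K/L$, and $p$ may tend to zero.
- **Individual instances.** An explicit linear program $H(w)\le H^*$ gives the local minimax exponent in the same sense. This needs $H(w)$ to be of the same order as $H^*$. It also needs each of $w_K$ and $w_{K+1}$ to be either known or close to the click probabilities of many other items.

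The two terms of $H^*$ are the costs of checking the bad items and the good items. Only the larger cost has to be paid. The bounds hold for finite $T$, but their lower-order constants are very large, so their content is asymptotic.

## 3 Problem Statement

An arm is an ordered list of $K$ distinct items. Each item $i$ attracts the user independently with probability $w_i$. The learner observes the list up to and including the first click, or the whole list if there is no click [2]. After at most $T$ pulls it reports $K$ items. We allow shorter lists, since they can be padded at the end and the extra feedback ignored. The error exponent is $\liminf_{T\to\infty}-T^{-1}\log P(F)$.

Suppose we want $n_i\ge0$ observations of each item $i$ when the click probabilities are $x$. Define

$$\tau_x(n)=\min_f\ \max_{1\le k\le K}\ \sum_i n_i\Big(f_{ik}+x_i\sum_{l<k}f_{il}\Big),\tag{1}$$

where each row $f_i$ is a probability vector on the $K$ positions. The expression being maximized is the *load* of position $k$. It counts the observations made there and the pulls that end before reaching it.

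With $p=w_K$ and $q=w_{K+1}$, put

$$H_-=\tau_w\Big(\Big(\frac{\mathbf 1\{i>K\}}{d(w_i,p)}\Big)_i\Big),\qquad H_+=\tau_w\Big(\Big(\frac{\mathbf 1\{i\le K\}}{d(w_i,q)}\Big)_i\Big),\qquad H(w)=\max\{H_-,H_+\}.$$

## 4 Related Work

*Cascading Bandits in Fixed Budget Setting* [1] analyses equal exploration and a halving variant. It shows that observing every item once costs about $\mu_N$ pulls, within a factor of two. Program (1) refines that estimate, and our Survey routine modifies their equal-exploration rule.

*Best Arm Identification for Cascading Bandits in the Fixed Confidence Setting* [3] gives an elimination algorithm with bounds in terms of squared gaps. *Fixed Budget is No Harder Than Fixed Confidence in Best-Arm Identification up to Logarithmic Factors* [4] converts it into a fixed-budget algorithm. The conversion loses logarithmic factors and does not identify a leading constant. The importance of variance-sensitive bounds in cascades was shown for regret in [5].

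*Almost Optimal Exploration in Multi-Armed Bandits* [6] and *Multiple Identifications in Multi-Armed Bandits* [7] give the standard fixed-budget elimination methods for ordinary bandits. A logarithmic loss is unavoidable there if one competes with the complexity of every instance [8, 9, 10]. This is why our result for individual instances needs an assumption at the boundary.

*An Optimal Elimination Algorithm for Learning a Best Arm* [11] is the closest result on sharp constants with many arms. For ordinary bandits it finds a $\Delta$-optimal arm with asymptotically $L\log(1/\delta)/(2\Delta^2)$ samples, when $\Delta$ is given and $\delta\ge1/L$. We share its idea that a few candidates can be sampled heavily at negligible cost.

*Active Hypothesis Testing for Quickest Anomaly Detection* [12] treats two known distributions and a random stopping time. Its policy probes either the apparently anomalous or the apparently normal processes, whichever is cheaper to confirm. We borrow the idea of checking one side. With a fixed budget, the more expensive side turns out to determine the exponent.

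*Minimax Optimal Algorithms for Fixed-Budget Best Arm Identification* [13] describes optimal exponents for ordinary bandits through a game, and uses batches whose allocations depend on earlier estimates. Our phases have that form, with an explicit allocation. Our lower bound uses the change-of-measure method of [14], oriented as in [9, 13].

## 5 Audit-and-Verify Algorithm

A short pilot estimates all but a few items well. The rest of the budget is spent looking for the exceptions. If too few items look good, a good item must be hidden among the low estimates. Otherwise, any mistake implies that a bad item is hidden among the high estimates. The $K$-th largest estimate therefore indicates which side to audit.

The algorithm uses two routines.

**Survey$(t)$.** The *charge* of an item is its number of clicks plus $1/K$ times its number of observations, counted within this call. For $t$ pulls, display the $K$ items of smallest charge, in increasing order of charge.

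**Schedule$(n,x)$.** Here $n$ is an integer vector of demands.

- Sort the items with positive demand by increasing $x_i$.
- Put them consecutively into groups $1,2,\dots$. Close a group as soon as its total demand, plus $\sum n_ix_i$ over all earlier groups, reaches $\tau_x(n)$.
- At each pull, display one unfinished item from every group that has one, in group order. Item $i$ is finished after $n_i$ observations.

The inputs are $L,K,T$ and a small $\varepsilon$ with $1/\varepsilon$ an integer. Optional hints $\bar p\ge p$ and $\underline q\le q$ may be supplied. The defaults $\bar p=1$ and $\underline q=0$ carry no information. Set

$$r=\varepsilon^{-7},\quad J=\varepsilon^{-8},\quad m=2\varepsilon^{-15},\quad s=\lfloor\varepsilon^{24}T\rfloor,\quad B=(1-8\varepsilon)T/J.$$

**Algorithm:**

Run Survey$(\lfloor\varepsilon T\rfloor)$ as the pilot, and let $x_i$ be the empirical means (an empty mean is $0$). All items start unverified. Repeat the following phase $J$ times.

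1. Rank the estimates as $x_{(1)}\ge\dots\ge x_{(L)}$, with $x_{(j)}=1$ for $j\le0$ and $x_{(j)}=0$ for $j>L$. Items of rank at most $K-r$ are *upper*, items of rank above $K+r$ are *lower*, and the others are *middle*. Put
$$\hat p=\min\{\bar p,x_{(K-r)}\},\qquad \hat q=\max\{\underline q,x_{(K+r+1)}\}.$$
Abort if $\hat p\le\hat q$. Otherwise let $y$ be the point of $[\hat q,\hat p]$ nearest to $x_{(K)}$, and let $\alpha=(\hat p-y)/(\hat p-\hat q)$.

2. Define
$$\nu_i=\begin{cases}\dfrac{\alpha}{L-K}\,\dfrac{d(\hat q,\hat p)}{d(x_i,\hat p)}& i\text{ lower and unverified},\\[3mm] \dfrac{1-\alpha}{K}\,\dfrac{d(\hat p,\hat q)}{d(x_i,\hat q)}& i\text{ upper and unverified},\\[2mm] 0&\text{otherwise.}\end{cases}$$
If the common second argument in a ratio is $0$ or $1$, use the limit, which exists by Lemma 5(b). Put $n_i=\min\{s,\lfloor B\nu_i/\tau_x(\nu)\rfloor\}$, or $n=0$ if $\nu=0$.

3. Run Survey$(\lfloor\varepsilon^9T\rfloor)$ and then Schedule$(n,x)$. Abort if Schedule has not finished within $(1+3\varepsilon)B$ pulls. Let $\hat w_i$ be the mean of all observations of $i$ in this step.

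4. Select all unverified middle items. Also select the $m$ unverified items with the largest *discrepancy* $|\phi(\hat w_i)-\phi(x_i)|$, or all of them if fewer remain. Display each selected item first in $s$ pulls, replace $x_i$ by the mean of these $s$ observations, and mark it verified.

At the end, or on aborting, report the $K$ items with the largest $x_i$.

The total number of pulls is at most $2\varepsilon T+(1+3\varepsilon)JB+J(m+2r)s\le T$.

## 6 Bounding the Number of Arm Pulls

### 6.1 The cost function

The function $c$ is nondecreasing, and $c(y)/y=1/(1-(1-y)^K)$ is nonincreasing.

**Lemma 1.**

(a) $\tau_x$ is positively homogeneous and subadditive. If $n_i'\le n_i$ and $n_i'x_i'\le n_ix_i$ for all $i$, then $\tau_{x'}(n')\le\tau_x(n)$. For any $x,x'$, we have $\tau_{x'}(n)\le\tau_x(n)+\sum_i n_i|x_i'-x_i|$.

(b) $\max\{|n|/K,\ n\cdot x\}\le\tau_x(n)\le\min\{|n|,\ |n|/K+n\cdot x\}$.

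(c) If $|n|\le1$ and $n\cdot x\le y\le 1$, then $\tau_x(n)\le c(y)$. If $x_i=y$ whenever $n_i>0$, then $\tau_x(n)=|n|c(y)$.

(d) If an algorithm with budget $T$ observes item $i$ a total of $N_i$ times, then $\tau_x(E_x[N])\le T$.

*Proof.* (a) Loads are linear in the masses $n_if_{ik}$, which gives the first assertion. For the other two, keep the same $f$.

(b) Some position has mass at least $|n|/K$, and position $K$ has load at least $n\cdot x$. For the upper bounds, put everything in position 1, or split every demand equally among the positions.

(c) The choice $f_{ik}=c(y)(1-y)^{k-1}$ gives loads at most $c(y)$. This also gives the upper bound in the second assertion. For the reverse inequality, let $s_k$ be the mass in the first $k$ positions under an optimal $f$. Then $s_k\le\tau_x(n)+(1-y)s_{k-1}$, so $|n|=s_K\le\tau_x(n)/c(y)$.

(d) Let $N_{ik}$ count the observations of $i$ at position $k$. A pull cannot both reach position $k$ and have an earlier click. Hence $\sum_iE_x[N_{ik}]+\sum_i x_i\sum_{l<k}E_x[N_{il}]\le T$. ∎

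### 6.2 Length of a schedule

**Lemma 2.** Schedule$(n,x)$ forms at most $K$ groups. Let $I_k$ be the union of the groups before group $k$, and let $Z_k$ be the total number of clicks on $I_k$ when the routine is run to completion. The number of pulls is at most

$$\tau_x(n)+\max_i n_i+\max_k\Big(Z_k-\sum_{i\in I_k}n_ix_i\Big).$$

*Proof.* Write $\tau=\tau_x(n)$. Let $\Gamma(t)$ be the $x$-weighted mass of the first $t$ units of demand in sorted order, interpolated linearly. No $t$ units have smaller weighted mass, and $t-\Gamma(t)$ is nondecreasing.

The cumulative masses $s_k$ of an optimal $f$ satisfy $s_k\le s_{k-1}+\tau-\Gamma(s_{k-1})$. The cumulative demands $t_k$ of the groups satisfy $t_k\ge\min\{|n|,\ t_{k-1}+\tau-\Gamma(t_{k-1})\}$. By induction $t_k\ge s_k$, so $t_K=|n|$.

Since $n\cdot x\le\tau$, the closing rule bounds the demand of group $k$ by $\tau+\max_i n_i-\sum_{I_k}n_ix_i$. Until this group is finished, every pull gives it an observation or produces a click on $I_k$. ∎

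### 6.3 Charge collected by a survey

**Lemma 3.** After Survey$(t)$, every item has charge at least $t/(2L)-1$.

*Proof.* Fix an item with final charge $z$. It is observed in at most $Kz$ pulls. In every other pull, all observed items start with charge at most $z$. Together they gain at least 1, because there is a click or there are $K$ observations. An item gains at most $z+2$ in total over the pulls that it starts with charge at most $z$. Thus $t\le Kz+L(z+2)\le2L(z+1)$. ∎

## 7 Inter-dependence

### 7.1 Challenge

The number of observations of an item depends on the observed clicks. As noted in [1, Section 8], conditioning on this number can change the law of the samples. We use bounds that hold for all sample sizes at once.

For the pilot, for each execution of Step 3, and for each verification, give every item a fresh independent tape of i.i.d. Bernoulli$(w_i)$ entries. Each observation reads the next entry. This construction has the same law as the original process. Events that concern different tapes are independent, however many entries are eventually read.

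### 7.2 Bounds for all sample sizes

**Lemma 4.** Let $\bar X_n$ be the mean of the first $n$ entries of a Bernoulli$(w)$ tape.

(a) For $x<w$, we have $P(\exists n\ge n_0:\bar X_n\le x)\le e^{-n_0d(x,w)}$. The analogous bound holds for $x>w$.

(b) For $z>0$ and $0<\gamma\le1$,

$$P\big(\exists n:\ n(\bar X_n+1/K)\ge z,\ |\phi(\bar X_n)-\phi(w)|>\gamma\big)\le2e^{-z\gamma^2/18}.$$

*Proof.* Ville's inequality says that a nonnegative supermartingale starting at 1 ever reaches $A$ with probability at most $1/A$. Part (a) is the standard Chernoff bound obtained by applying it to the likelihood ratio of $x$ against $w$.

For (b), assume $w>0$ and treat the two signs separately. Let $u>0$ solve $\phi(u)=\phi(w)\pm\gamma$. If there is no such $u$, that deviation is impossible. Put $\psi(x)=x\log(u/w)-u+w$. Since $1+u-w\le e^{u-w}$, the process $e^{n\psi(\bar X_n)}$ is a supermartingale.

The derivative of $\psi(x)/(x+1/K)$ has the sign of $u-w$. Also $\psi(u)\ge(u-w)^2/(2M)$, where $M=\max\{u,w\}$. On the event in question, therefore,

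$$n\psi(\bar X_n)\ge\frac{z\,\psi(u)}{u+1/K}\ge\frac{z(u-w)^2}{2\sigma(M)^2}.$$

With $a=\phi(M)\ge\gamma$,

$$\frac{|u-w|}{\sigma(M)}=\frac{\cosh a-\cosh(a-\gamma)}{\sinh a}=\sinh\gamma-(\cosh\gamma-1)\coth a\ge\tanh\frac\gamma2\ge\frac\gamma3 .$$

Ville's inequality completes the proof. ∎

## 8 Analysis for the Audit-and-Verify Algorithm

### 8.1 Assumptions

Throughout, $\varepsilon$ is smaller than a suitable absolute constant. We always assume:

**(A)** $w\in\mathcal C(p,q)$ and $\min\{q,1-p\}\ge\varepsilon\Delta$.

Every instance with $w_K>w_{K+1}$ satisfies (A) for some levels: move $w_K$ and $w_{K+1}$ towards each other by $\varepsilon(w_K-w_{K+1})$. For the bound in terms of $H(w)$ we also assume:

**(B)** $p=w_K$, $q=w_{K+1}$, and

$$\min\{\bar p,\ w_{K-2r}\}\le p+\varepsilon^2\Delta,\qquad \max\{\underline q,\ w_{K+2r+1}\}\ge q-\varepsilon^2\Delta.$$

Here $w_j=1$ for $j\le0$ and $w_j=0$ for $j>L$. Without hints, (B) asks for $2r+1$ items near each side of the gap. This number does not depend on $L$, $K$ or $T$. With exact hints, (B) holds for every instance.

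We treat two choices together: $G=H^*$ under (A), and $G=H(w)$ under (A) and (B). Put

$$D=G+(\varepsilon\mu+\varepsilon^{-30})R,\qquad\Lambda=T/D.$$

The bound we prove in Theorem 1 is trivial if $\Lambda\le\varepsilon^{-15}$, so assume otherwise. Since $\mu R\ge L$ and $R\ge1$, this gives $T\ge\varepsilon^{-14}L$ and $s\ge\varepsilon^{24}T/2$.

### 8.2 Facts about the divergence

**Lemma 5.**

(a) $\max\big\{2,\ \frac1{2\max\{a,b\}}\big\}(a-b)^2\le d(a,b)\le\frac{(a-b)^2}{b(1-b)}$.

(b) Let $a'\ne b$ lie between $a$ and $b$. Then $d(a',b)/d(a,b)\le|a'-b|/|a-b|$, which is at most $a'/a$ if $b<a'\le a$. The ratio $d(a',b)/d(a,b)$ does not decrease as $b$ moves away from $a'$.

(c) Assume (A). Let $b\in\{p,q\}$, $|a-b|\ge\Delta/2$, $|a'-a|\le3\varepsilon^2|a-b|$ and $|b'-b|\le3\varepsilon^2\Delta$. Then $d(a',b')=(1+O(\varepsilon))d(a,b)$.

*Proof.* We have $d(a,b)=\int_a^bg(t)\,dt$, where $g(t)=(t-a)/(t(1-t))$. This gives the lower bounds in (a). The upper bound is the usual $\chi^2$ bound. The first assertion of (b) follows from convexity of $d(\cdot,b)$.

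By the symmetry $x\mapsto1-x$, consider $a\le a'<b$. Then

$$d(a',b)=\int_a^bh(t)g(t)\,dt,\qquad h(t)=\frac{(t-a')_+}{t-a}.$$

Both $h$ and $g$ are nondecreasing. The ratio in (b) is the $g$-weighted average of $h$ on $[a,b]$, so it is nondecreasing in $b$.

With $\zeta=(a'-a)/(b-a)$, Chebyshev's integral inequality also gives

$$1-\zeta-\zeta\log(1/\zeta)\le d(a',b)/d(a,b)\le1.$$

Exchanging $a$ and $a'$ if necessary, this proves (c) when $b'=b$.

Next, for $a'<t$ the integral formula gives $d(a',t)\ge(t-a')^2/(2t(1-a'))$. Hence

$$|\partial_t\log d(a',t)|\le\frac2{|t-a'|}+\frac2{\min\{t,1-t\}},$$

and by symmetry the same holds for $a'>t$. Between $b$ and $b'$ the right side is $O(1/(\varepsilon\Delta))$. Integrating proves (c). ∎

### 8.3 Good Event

Put

$$\rho(x)=\max\{\Delta,x-q\},\qquad\gamma=\frac{\varepsilon^2\Delta}{4\sigma(p)},\qquad p^-=p-\varepsilon^2\Delta,\qquad q^+=q+\varepsilon^2\Delta.$$

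Note that $\rho(x)\ge\Delta\max\{1,x/p\}$ and $\gamma\le\varepsilon^2/4$. We claim that

$$|\phi(x)-\phi(x')|\le2\gamma\quad\Longrightarrow\quad|x-x'|\le\varepsilon^2\min\{\rho(x),\ x+1/K\}.\tag{2}$$

Indeed, $|x-x'|\le2\gamma\sigma(M)$ for $M=\max\{x,x'\}$. We have $\sigma(M)\le\sigma(p)\max\{1,M/p\}$ and $\sigma(M)\le M+1/K$. So $|x-x'|\le\frac{\varepsilon^2}2\min\{\rho(M),M+1/K\}$. This minimum is 1-Lipschitz in $M$, and (2) follows.

We use the following terms.

- An item is an *outlier* if its pilot estimate has $|\phi(x_i)-\phi(w_i)|>\gamma$.
- It *deviates* in a phase if $|\phi(\hat w_i)-\phi(w_i)|>\gamma$.
- It is *accurate* if its current estimate has $|x_i-w_i|\le\varepsilon^2\rho(w_i)$.
- It is *wrong* if it is good with $x_i<p^-$, or bad with $x_i>q^+$.
- The state is *sound* if there are at most $r$ outliers and every verified item is accurate.

Accurate items are not wrong, and unverified non-outliers are accurate by (2). A sound state therefore has at most $r$ inaccurate items, and all its wrong items are unverified. Counting ranks gives

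$$\hat p\ge p^-,\qquad\hat q\le q^+,\tag{3}$$

so Step 1 does not abort. By Lemma 5(a),

$$\min\{d(q^+,p^-),\ d(p^-,q^+)\}\ge\frac1{4R}.\tag{4}$$

Let $\mathcal G$ be the event that the state is always sound, every schedule finishes, and at most $\varepsilon^{-15}$ items deviate in each phase.

**Lemma 6.** $P(\mathcal G^c)\le\big[(2L)^r+J(2L)^{\varepsilon^{-15}}+2L+JK\big]e^{-\Lambda}$.

*Proof. Outliers and deviations.* For $\beta\in\{\varepsilon,\varepsilon^9\}$, Lemma 3 shows that Survey$(\lfloor\beta T\rfloor)$ gives every item charge at least $z=\beta T/(4L)$. Further observations only increase the quantity $n(\bar X_n+1/K)$ in Lemma 4(b). Moreover,

$$\frac{z\gamma^2}{18}=\frac{\beta\varepsilon^4T}{1152\,\mu R}\ge\beta\varepsilon^6\Lambda.$$

The events of Lemma 4(b) are independent across items. A union bound over sets of $r$ items in the pilot, and over sets of $\varepsilon^{-15}$ items in each phase, gives the first two terms.

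*Verifications.* Write $\rho=\rho(w_i)$, so that $w_i+\varepsilon^2\rho\le2p\rho/\Delta$. By Lemmas 4(a) and 5(a), a verification is inaccurate with probability at most

$$2\exp\Big(-\frac{s\varepsilon^4\rho^2}{2(w_i+\varepsilon^2\rho)}\Big)\le2e^{-s\varepsilon^4/(4R)}\le2e^{-\Lambda}.$$

Each item is verified at most once, which gives the third term.

*Schedules.* Condition on the history up to the start of a schedule in a sound state. We have $\tau_x(n)\le B$ and $n_i\le s$. By (2) and Lemma 1(b),

$$\sum_in_i|w_i-x_i|\le2\varepsilon^2B+rs.$$

Also $(r+1)s\le\varepsilon B$. By Lemma 2, the schedule finishes in time unless $Z_k-E[Z_k]>\varepsilon B$ for some $k$. Each $Z_k$ is a sum of independent Bernoulli variables with $E[Z_k]\le2B$. Bernstein's inequality bounds the probability by $Ke^{-\varepsilon^2B/5}\le Ke^{-\Lambda}$. ∎

### 8.4 Size of the audit

**Lemma 7.** Suppose a phase starts in a sound state that has a wrong item but no wrong middle item. Then there is an item $i$, determined by the state, that is either good with $x_i\le q^+$ or bad with $x_i\ge p^-$, and satisfies

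$$(n_i+1)\,d(x_i,b)\ge(1-O(\varepsilon))\Lambda/J.$$

Here $b=p$ if $i$ is good, and $b=q$ if $i$ is bad.

*Proof.* By (3), every wrong good item is lower and every wrong bad item is upper. The item of rank $K$ is middle, so it is not wrong. This leaves two cases.

- **Case 1: $x_{(K)}\le q^+$.** Fewer than $K$ estimates exceed $q^+$, so some good item $i$ is wrong. Then $x_i\le\hat q\le y\le q^+$.
- **Case 2: $x_{(K)}\ge p^-$.** Some bad item $i$ is wrong, since otherwise the top $K$ items would be the good ones and no item would be wrong. Then $p^-\le y\le\hat p\le x_i$.

In both cases $\nu_i>0$ and $n_i+1\ge\min\{s,B\nu_i/\tau_x(\nu)\}$. By (4), $s\,d(x_i,b)\ge s/(4R)\ge\Lambda$. It therefore suffices to show that

$$\frac{\tau_x(\nu)}{\nu_i\,d(x_i,b)}\le(1+O(\varepsilon))D.\tag{5}$$

Split $\nu=\nu^{\rm lo}+\nu^{\rm up}$ into its lower and upper parts. Lemma 5(b) gives

$$|\nu^{\rm lo}|\le\alpha,\quad\nu^{\rm lo}\cdot x\le\alpha\hat q,\quad|\nu^{\rm up}|\le1-\alpha,\quad\nu^{\rm up}\cdot x\le(1-\alpha)\hat p.\tag{6}$$

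**Proof of (5) for $G=H^*$.** Since $\alpha\hat q+(1-\alpha)\hat p=y$, (6) and Lemma 1(c) give $\tau_x(\nu)\le c(y)$.

In Case 1, $\hat p\ge p^-$ implies $\alpha\ge(p^--y)/(p^--\hat q)$. The two assertions of Lemma 5(b) yield

$$\nu_id(x_i,p)\ge\nu_id(x_i,p^-)\ge\frac{\alpha\,d(\hat q,p^-)}{L-K}\ge\frac{d(y,p^-)}{L-K}\ge\frac{d(q^+,p^-)}{L-K}.$$

By (A), $c(y)\le c(q^+)\le(q^+/q)c(q)\le(1+\varepsilon)c(q)$. Lemma 5(c) now gives (5).

In Case 2, $\hat q\le q^+$ implies $1-\alpha\ge(y-q^+)/(\hat p-q^+)$. In the same way,

$$\nu_id(x_i,q)\ge\nu_id(x_i,q^+)\ge\frac{(1-\alpha)d(\hat p,q^+)}K\ge\frac{d(y,q^+)}K\ge\frac y{p^-}\cdot\frac{d(p^-,q^+)}K.$$

Also $c(y)\le(y/p^-)c(p^-)\le(y/p^-)c(p)$. Lemma 5(c) again gives (5).

**Proof of (5) for $G=H(w)$.** We first show that

$$\hat p\le p+3\varepsilon^2\Delta,\qquad\hat q\ge q-3\varepsilon^2\Delta.\tag{7}$$

Each inequality is immediate if the corresponding hint satisfies (B). Otherwise we count items. Every accurate item of index at least $K-2r$ has estimate at most $p+3\varepsilon^2\Delta$, so at most $K-r-1$ estimates exceed that value. Likewise, at least $K+r+1$ of the first $K+2r+1$ items are accurate, and their estimates are at least $q-3\varepsilon^2\Delta$. This proves (7).

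In Case 1, (3) and (7) give $1-\alpha=O(\varepsilon^2)$. Put $\kappa=d(\hat q,\hat p)/(L-K)$. It is finite, and it is at least $1/(4RL)$ by (4). We bound $\tau_x(\nu/\kappa)$ by splitting the vector into three parts.

- *Lower unverified non-outliers.* Such an item $j$ is accurate and therefore bad. Lemma 5(c) gives $\nu_j/\kappa\le(1+O(\varepsilon))/d(w_j,p)$. By (2) and Lemma 1(a,b), $\tau_x\le(1+2\varepsilon^2)\tau_w$ for demands supported on these items. They cost at most $(1+O(\varepsilon))H_-$.
- *Lower outliers.* Each has $\nu_j/\kappa\le4R$, so they cost at most $4rR$.
- *Upper items.* By (6) and Lemma 1(b), they cost at most $(1-\alpha)(\hat p+1/K)/\kappa=O(\varepsilon^2)\mu R$.

Subadditivity gives $\tau_x(\nu/\kappa)\le(1+O(\varepsilon))D$. By Lemma 5(c),

$$\nu_id(x_i,p)/\kappa=\alpha\,d(x_i,p)/d(x_i,\hat p)\ge1-O(\varepsilon).$$

This proves (5) in Case 1.

In Case 2, $\alpha=O(\varepsilon^2)$. Put $\kappa=d(\hat p,\hat q)/K\ge1/(4RL)$. Upper unverified non-outliers are good and satisfy $|x_j-w_j|\le\varepsilon^2(w_j-q)$. By the same lemmas they cost at most $(1+O(\varepsilon))H_+$. Upper outliers cost at most $4rR$. Lower items cost at most $\alpha(\hat q+1/K)/\kappa=O(\varepsilon^2)\mu R$. Finally,

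$$\nu_id(x_i,q)/\kappa=(1-\alpha)\,d(x_i,q)/d(x_i,\hat q)\ge1-O(\varepsilon),$$

and (5) follows. ∎

### 8.5 Single Phase

Let $A_t$ be the event that all of the following hold in phase $t$:

- the phase starts in a sound state with a wrong item;
- its schedule finishes, and at most $\varepsilon^{-15}$ items deviate;
- it verifies no wrong item.

Condition on the history before the phase. If a middle item is wrong, Step 4 verifies it and $A_t$ cannot occur. Otherwise take $i$ and $b$ from Lemma 7.

An unverified item with discrepancy above $2\gamma$ is an outlier or deviates. On $A_t$ there are at most $r+\varepsilon^{-15}\le m$ such items, so all of them are verified. Item $i$ is not verified, and hence (2) gives

$$|\hat w_i-x_i|\le\varepsilon^2\rho(x_i)\le2\varepsilon^2|x_i-b|.$$

Put $x'=x_i+2\varepsilon^2(b-x_i)$. If $i$ is good, then $\hat w_i\le x'<p\le w_i$. If $i$ is bad, then $\hat w_i\ge x'>q\ge w_i$.

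The mean $\hat w_i$ uses at least $n_i+1$ observations, because the survey observes every item. Lemmas 4(a), 5(c) and 7 give

$$P(A_t\mid\text{history before phase }t)\le e^{-(n_i+1)d(x',b)}\le e^{-(1-O(\varepsilon))\Lambda/J}.\tag{8}$$

### 8.6 All Phases

On $\mathcal G$, there are initially at most $r$ wrong items. No item becomes wrong, and verifying a wrong item corrects it. If no wrong item remains at the end, the reported set is correct.

Thus, on $F\cap\mathcal G$, the event $A_t$ occurs in at least $J-r=(1-\varepsilon)J$ phases. Applying (8) successively and summing over the possible sets of phases,

$$P(F\cap\mathcal G)\le2^Je^{-(1-O(\varepsilon))\Lambda}.$$

Since $L\ge2$, the sum of $2^J$ and the prefactor in Lemma 6 is at most $L^{3\varepsilon^{-15}}$. We have proved the following.

**Theorem 1.** There are absolute constants $C,\varepsilon_0>0$ with this property. Let $\varepsilon\le\varepsilon_0$ be the reciprocal of an integer. For all $1\le K<L$ and all $T$, under (A), the Audit-and-Verify algorithm satisfies

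$$P(F)\le L^{3\varepsilon^{-15}}\exp\left(-\frac{(1-C\varepsilon)\,T}{H^*+(\varepsilon\mu+\varepsilon^{-30})\,p/\Delta^2}\right).$$

No hints are needed for this bound. If (B) also holds, $H^*$ may be replaced by $H(w)$.

## 9 Tightness of the Upper Bound

### 9.1 Lower bound

Let $p=w_K$ and $q=w_{K+1}$. For $i\le K<j$, let $w^{i,j}$ be the instance obtained by setting $w_i=q$ and $w_j=p$. Define

$$\mathcal N(w)=\{w\}\cup\{w^{K,j}:j>K\}\cup\{w^{i,K+1}:i\le K\}.$$

Every member differs from $w$ in at most two entries and has the same boundary values $p,q$.

**Theorem 2.** Let $0<w_{K+1}<w_K<1$. For every $T$ and every algorithm, even one designed with knowledge of $w$,

$$\max_{w'\in\mathcal N(w)}P_{w'}(F)\ge\tfrac14e^{-T/H(w)}.$$

In particular, $\sup_{w\in\mathcal C(p,q)}P_w(F)\ge\frac14e^{-T/H^*}$ for all $0<q<p<1$.

*Proof.* Suppose all failure probabilities on $\mathcal N(w)$ are at most $e^{-\ell}$, where $\ell\ge0$. Let $x$ be $w$ with item $K$ lowered to $q$. For each $j\ge K$, raising $x_j$ to $p$ gives a member of $\mathcal N(w)$ whose best set is $S_j=\{1,\dots,K-1,j\}$. Let $\pi_j$ be the probability under $x$ of reporting $S_j$, so that $\sum_{j\ge K}\pi_j\le1$.

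By the chain rule, the divergence between the laws of the history under $x$ and under this alternative is $E_x[N_j]\,d(x_j,p)$. Apply data processing to the event that $S_j$ is not reported, and use $d(a,b)\ge a\log(1/b)-\log2$. This gives

$$E_x[N_j]\,d(x_j,p)\ge(1-\pi_j)\ell-\log2.$$

For $j\ge K$ put $u_j=1/d(x_j,p)$ and $v_j=(1-\pi_j)u_j$, and set the other coordinates to zero. By Lemma 1(a,d),

$$\ell\,\tau_x(v)\le T+\tau_x(u)\log2.\tag{9}$$

Item $K$ duplicates item $K+1$, so $\tau_x(u)\le2H_-$.

We claim that $\tau_x(v)\ge H_-$. Take an optimal $f$ for $v$, and assign the demand $u_j$, for $j>K$, according to $f_j'=(1-\pi_j)f_j+\pi_jf_K$. We have

$$u_j\le u_K,\qquad u_jx_j\le u_Kx_K,\qquad\sum_{j>K}\pi_j\le1-\pi_K.$$

So the load added at any position is at most the load freed by dropping item $K$. This proves the claim, and (9) gives $\ell\le T/H_-+\log4$.

For $H_+$, let $x$ be $w$ with item $K+1$ raised to $p$. The alternatives lower one item $i\le K+1$ to $q$, and their best sets $\{1,\dots,K+1\}\setminus\{i\}$ are distinct. With $u_i=1/d(x_i,q)$, Lemma 5(b) gives $u_i\le u_{K+1}$ and $u_ix_i\le u_{K+1}x_{K+1}$. The same argument, now dropping item $K+1$, gives $\ell\le T/H_++\log4$.

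Finally, the instance with $K$ items at $p$ and all others at $q$ has $H(w)=H^*$ by Lemma 1(c). ∎

### 9.2 Matching the two bounds

**Corollary 3.** Fix $a>0$, and let the implied constants depend on $a$. Suppose that $q/p\ge a$, $1-p\ge a$ and $\mu\ge\varepsilon^{-31}$, where $\varepsilon\le a$ is as in Theorem 1.

(i) Without hints, the algorithm satisfies

$$\sup_{w\in\mathcal C(p,q)}P_w(F)\le L^{3\varepsilon^{-15}}e^{-(1-O(\varepsilon))T/H^*}.$$

For every algorithm this supremum is at least $\frac14e^{-T/H^*}$.

(ii) If $w$ satisfies (B) and $H(w)\ge aH^*$, the same two bounds hold with $\mathcal N(w)$ and $H(w)$ in place of $\mathcal C(p,q)$ and $H^*$. Here the algorithm uses the hints, if any, that appear in (B).

*Proof.* Assumption (A) holds because $\min\{q,1-p\}\ge a\Delta$. Both $d(p,q)$ and $d(q,p)$ are at most $\Delta^2/(q(1-p))$. Lemma 1(b,c) gives $c(p)\ge(p+1/K)/2$, and we have $c(q)\ge(q/p)c(p)$. Bounding the maximum in $H^*$ below by the average,

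$$H^*\ge\tfrac14(q/p)^2(1-p)\,\mu R\ge a^3\mu R/4.$$

The remainder in Theorem 1 is at most $2\varepsilon\mu R=O(\varepsilon)H^*$. Together with Theorem 2, this proves (i).

For (ii), note that up to relabelling, a member $w'$ of $\mathcal N(w)$ replaces one bad value by $q$ or one good value by $p$. This preserves (B). Lemmas 1(a,b) and 5(a) give $H(w')\le H(w)+2R=(1+O(\varepsilon))H(w)$. Now apply Theorems 1 and 2. ∎

Let $T^*(\delta)$ be the least budget with which some algorithm has failure probability at most $\delta$ on all of $\mathcal C(p,q)$. Consider any sequence of problems in which $q/p$ and $1-p$ stay bounded away from zero, $\mu\to\infty$, and $\log(1/\delta)/\log L\to\infty$. Applying (i) for each fixed $\varepsilon$ and then letting $\varepsilon\to0$ gives

$$T^*(\delta)=(1+o(1))\,\max\left\{\frac{(L-K)c(q)}{d(q,p)},\ \frac{Kc(p)}{d(p,q)}\right\}\log\frac1\delta .$$

In this regime, knowing $p$ and $q$ does not reduce the worst-case budget to first order.

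## 10 Comparison with Earlier Bounds

In this section $p=w_K$ and $q=w_{K+1}$.

### 10.1 Equal exploration and halving

The equal-exploration bound of [1] contains the term $e^{-\eta_0\Delta^2/4}$, and its derivation requires $\eta_0\le T/\mu_N$. The exponent it provides is therefore at most $\Delta^2/(4\mu_N)$. Lemmas 1 and 5 give

$$H(w)\le H^*,\qquad H(w)\le\min\{\tfrac12,\,2p\}\,\frac{\mu_N}{\Delta^2}.$$

Under Corollary 3(ii), our exponent is thus larger by a factor of at least $(1-O(\varepsilon))\max\{8,2/p\}$. The same holds under Corollary 3(i) for instances with two click probabilities. When $p$ is of order $1/K$, the gain is at least of order $K$.

Both bounds in [1] also use gaps to a pivot item, and they become vacuous when another item is tied with the pivot. Theorem 1 allows all ties except between items $K$ and $K+1$.

### 10.2 Multiarm bandits

For $K=1$ we have $c\equiv1$ and $H^*\le(L-1)/(2\Delta^2)$. The constant $1/2$ agrees with [11]. Our result concerns exact identification of Bernoulli arms with an unknown gap, and failure probabilities far below $1/L$.

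### 10.3 Combining with another algorithm

If most items are much easier than the boundary items, an elimination method such as the one obtained in [4] can have a better bound than Theorem 1. The two guarantees can be combined.

Run Audit-and-Verify with $\lfloor(1-2\varepsilon)T\rfloor$ pulls, and any other algorithm with $\lfloor\varepsilon T\rfloor$ pulls. Let their outputs be $S,S'$ and their failure probabilities $\delta_1,\delta_2$. If $S\ne S'$, choose $i\in S\setminus S'$ and $j\in S'\setminus S$. Observe each $\lfloor\varepsilon T/2\rfloor$ times, and report the set whose item has the larger mean.

If one of the sets is correct, its item is good and the other item is bad. Comparing both means with $(p+q)/2$, Lemmas 4(a) and 5(a) give

$$P(F)\le\min\{\delta_1,\delta_2\}+2e^{-\lfloor\varepsilon T/2\rfloor\Delta^2/(8p)}.$$

This retains the exponent of Theorem 1, with a larger $C$. Up to the last term, it also retains the other algorithm's guarantee at budget $\lfloor\varepsilon T\rfloor$.

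## 11 Future Directions

### 11.1 Moderate confidence

The formula for $T^*(\delta)$ requires $\log(1/\delta)\gg\log L$. We do not determine the leading constant at fixed $\delta$.

### 11.2 Few items

Theorem 2 holds for all sizes, but we match it only when $\mu$ is large and $q/p$ and $1-p$ are bounded away from zero. The powers of $\varepsilon$ were chosen to keep the proof simple, and would have to be reduced greatly for practical use.

### 11.3 Unbalanced instances

Corollary 3(ii) requires $H(w)$ to be of the same order as $H^*$. A survey that spends less on very easy items might weaken this condition.
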